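# Which Sets of Agents Can Form a Community in an Information Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Marbach's model of an information network, producers and consumers with interests on a circle divide their effort among communities. The known equilibria consist of intervals, and this has been read as an explanation of homophily. We ask which sets of agents can be a community in an exact Nash equilibrium. We define the effective number of interests $D(S)$ of a set $S$, and show that for the consumers of any community it is at most a reward-to-cost ratio $\rho$.

We prove converses when producers and consumers occupy the same equally spaced points. If the interest function is strictly convex, then $S$ is a community of some equilibrium if and only if $D(S)\le\rho$. Without convexity, the same criterion holds for all sufficiently dense sets, provided the interest function is steeper at distance zero than at the largest distance and has no vanishing Fourier coefficient. In that case a large random set is a community with probability tending to one if the reading cost is at most an explicit threshold, and tending to zero otherwise. These constructions use overlapping communities. For shapes satisfying additional regularity conditions, we also construct equilibria in which every community approximates the shape and communities share only boundary agents.

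## 1 Introduction

Marbach [1] studies a game between finitely many producers and consumers of content. Consumers choose where to read, and producers choose where and on which topic to write. The analysis concerns structures in which each community consists of the agents in one interval of topics. From these structures, [1] concludes that members of a community have similar interests, that a community has a single center, and that utility ranks members by their distance from it.

The interval shape is, however, chosen before the analysis starts. We reverse the order and begin with an arbitrary set $S$ of agents. *Is there a Nash equilibrium in which $S$ is a community?* The answer tells us how much similarity among members equilibrium actually requires.

One obstruction is immediate. Reading is costly, so some mixture of topics must be worth reading for all members. One would expect many more, since all outsiders must prefer to stay out, every producer must be content with her topic, and the rest of the population must be in equilibrium too. We show that for large classes of sets there are no further obstructions, when producers and consumers occupy the same equally spaced points.

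These classes include all sets if the interest function is strictly convex. They include all sufficiently dense sets under two conditions that are compatible with the assumptions of [1]. In the second case, and for a low enough cost, all but an exponentially small fraction of the subsets of the population are communities, even within a single equilibrium. The mechanism is the condition $f'(0)<0$ on the interest function, which [1] lists as technical. It gives the demand of a community a corner at each of its consumers, and with suitable weights every corner is a global maximum.

Section 2 reviews earlier work. Sections 3 and 4 give the model, and Section 5 defines the sets that we study. Section 6 states the results and Section 7 discusses them. The appendices contain the proofs.

## 2 Related Work

The model was introduced for a continuum of agents in [2], and [1] considers approximate equilibria for finite populations. Carrington and Marbach [3] find equilibria that exclude some consumers, and Li, Carrington and Marbach [4] study their stability. All four papers work with interval communities. We know of no earlier description of the other communities that can occur in this game.

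On the sets for which we prove converses, our quantity $D(S)$ is the diversity index of Solow and Polasky [5], also called the magnitude of a similarity matrix. Leinster and Meckes [6] and Leinster and Roff [7] relate magnitude to distributions under which all supported points are equally typical. Weights of this kind also define the dominant sets of Pavan and Pelillo [8] in clustering, and they are finite versions of equilibrium measures in potential theory.

We need the potential of these weights to be no larger off their support than on it, as in Frostman's maximum principle [9]. For convex kernels in one dimension the argument is classical. Alfonsi, Schied and Slynko [10] prove the corresponding positivity of the weights on the line. We adapt this argument in Appendix B. Our contributions are the connection with the community game, the treatment of dense sets for kernels that need be neither convex nor positive definite, and the construction of nearly disjoint communities of a prescribed shape.

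## 3 Mathematical Model

Topics are points of the circle $\mathcal R=\mathbb R/2L\mathbb Z$, with distance $\|x-y\|$. Content on topic $x$ interests consumer $y$ with probability $F(x-y)$. When producer $z$ writes on topic $x$, the result is relevant with probability $G(x-z)$. Here
$$F(x)=f(\|x\|),\qquad G(x)=g(\|x\|).$$
Reading an item costs $c>0$. The following assumption holds throughout.

**Assumption 1.** The function $f:[0,L]\to[0,1]$ is strictly decreasing and $C^2$, with $f'(0)<0$. The function $g:[0,L]\to[0,1]$ is non-increasing. On an interval starting at $0$ it is $C^2$ and strictly concave, with $g(0)>0$ and $g'(0)=0$.

This is weaker than the assumption in [1], which also requires, in particular, that $f''<0$ near $0$. We write
$$\bar f=\frac1L\int_0^L f(x)\,dx,\qquad \rho=\frac{f(0)g(0)}{c},\qquad \gamma=-f'(0),\qquad \gamma_L=-f'(L).$$

The next assumption is used only where stated.

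**Assumption 2.** We have $\gamma_L<\gamma$, and $\int_0^L f(x)\cos(\pi kx/L)\,dx\ne0$ for all integers $k\ge1$.

Two integrations by parts show that this integral is $(L/\pi k)^2(\gamma-(-1)^k\gamma_L+o(1))$. Given the first condition, the second therefore concerns only finitely many $k$. An example that satisfies both Assumption 2 and the conditions of [1] is
$$L=\pi,\qquad f(x)=\tfrac1{20}\big[(\pi-x)^2+4(1+\cos x)\big].$$

## 4 Agent Population Model

There are finitely many consumers and producers, each identified with a point of $\mathcal R$. The *aligned population of size $N$* has one consumer and one producer at each point of a set $\mathcal A$ of $N$ equally spaced points. As in [1], they are separate players.

### 4.1 Information Community

In a community $C$, consumer $y$ reads at rate $\alpha_C(y)\ge0$, and producer $z$ writes according to a finite non-negative measure $\beta_C(\cdot|z)$ on topics. The consumers and producers with non-zero rates form non-empty sets $C_d$ and $C_s$, and we write $C=(C_d,C_s)$. The returns per unit of effort, for members and outsiders alike, are
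$$V_C(y)=\sum_z\int\big[G(x-z)F(x-y)-c\big]\,\beta_C(dx|z),$$
$$W_C(z,x)=\sum_y\alpha_C(y)\big[G(x-z)F(x-y)-c\big].$$

### 4.2 Community Structure and Nash Equilibrium

A community structure is a finite set of communities whose rates satisfy
$$\sum_C\alpha_C(y)\le E_p,\qquad \sum_C\beta_C(\mathcal R|z)\le E_q,$$
for given budgets $E_p,E_q>0$. It is *covering* if every agent belongs to a community. The utilities of consumer $y$ and producer $z$ are
$$\sum_C\alpha_C(y)V_C(y)\qquad\text{and}\qquad\sum_C\int W_C(z,x)\,\beta_C(dx|z).$$
The structure is a *Nash equilibrium* if no agent gains by changing her own rates in its communities. It is then an $\epsilon$-equilibrium in the sense of [1] for every $\epsilon>0$.

For an aligned population, we call a non-empty set $S\subseteq\mathcal A$ *realizable* if $(S,S)$ is a community of some covering Nash equilibrium.

## 5 Diversity and Self-Supporting Sets

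For a signed measure $\nu$ on $\mathcal R$, let $u_\nu(x)=\int F(x-y)\,\nu(dy)$. We identify vectors indexed by a finite set with measures on that set. For a non-empty finite $S\subset\mathcal R$, let $Z_S=(F(s-t))_{s,t\in S}$, and let $\operatorname{gap}(S)$ be the length of the longest arc of $\mathcal R\setminus S$.

**Definition 1.** The *diversity* of $S$ is
$$D(S)=\frac{f(0)}{v(S)},\qquad\text{where}\quad v(S)=\max_\nu\min_{y\in S}u_\nu(y)$$
and $\nu$ ranges over the probability measures on $\mathcal R$.

Thus $v(S)$ is the highest level of interest that one mixture of topics can guarantee to all of $S$. Diversity is monotone under inclusion. It equals $1$ for a single agent, and is close to $m$ for $m$ agents with almost no interests in common.

**Definition 2.** The set $S$ is *self-supporting* if there is a probability vector $w$ on $S$, with positive entries, such that the maximizers of $u_w$ on $\mathcal R$ are exactly the points of $S$.

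In other words, the members can be weighted so that their own topics are precisely the ones in highest demand. For nearly disjoint communities we use a stronger property.

**Definition 3.** A self-supporting set $S=\{s_1,\dots,s_m\}$ is *well-proportioned* if $Z_S$ is invertible, no two points of $S$ are at distance $L$, and the largest of the $2m$ one-sided slopes
$$\sigma_i^-=u_w'(s_i-),\qquad \sigma_i^+=-u_w'(s_i+)$$
is less than twice the smallest.

## 6 Results

### 6.1 The Diversity Bound

We begin with the obstruction described in the introduction.

**Proposition 1.** *For any finite population, every community $C$ of a Nash equilibrium satisfies $D(C_d)\le\rho$.*

For self-supporting sets it is the only one.

**Proposition 2.** *Consider an aligned population.*

*(a) A self-supporting set $S\subseteq\mathcal A$ is realizable if and only if $D(S)\le\rho$.*

*(b) If $\rho>1$, there is a single covering Nash equilibrium whose communities are all the pairs $(S,S)$ with $S\subseteq\mathcal A$ self-supporting and $D(S)<\rho$. Every agent has positive utility and strictly prefers her own communities to the others.*

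*(c) If any set $S$ with $D(S)=\rho$ is realizable, then there is a probability vector $w$ on $S$ such that $u_w$ attains its maximum at every point of $S$.*

Part (c) shows that, apart from zero weights and ties, Definition 2 is also necessary for a set to attain the bound. The remaining task is to find out which sets are self-supporting.

### 6.2 Convex and S-Shaped Interest Functions

**Proposition 3.** *In each of the following cases, a non-empty finite set $S$ is self-supporting and $Z_S$ is invertible.*

*(a) The function $f$ is strictly convex, and $S$ is arbitrary.*

*(b) The function $f$ is strictly concave on $[0,b_0]$ and strictly convex on $[b_0,L]$ for some $b_0\in(0,L)$, and the points of $S$ are at least $d$ apart, where $d\in(0,L]$ satisfies $f(d)>f(0)-\gamma d$.*

*Hence such a subset of an aligned population is realizable if and only if $D(S)\le\rho$.*

Case (a) answers our question completely for strictly convex $f$. For example, two consumers at distance $t$ share a community in some equilibrium exactly when $g(0)(f(0)+f(t))\ge2c$.

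Case (b) accommodates the local concavity assumed in [1]. Some restriction on $S$ is then necessary. For two agents at distance at most $b_0$, every $u_w$ is strictly concave between them, so it cannot be maximal at both. By Proposition 2(c), this pair is not realizable when $D(S)=\rho$.

### 6.3 Dense Sets and Random Sets

Local concavity ceases to be an obstruction once the set is spread over the circle.

**Proposition 4.** *Under Assumption 2 there is an $\eta>0$, depending only on $f$, such that every finite $S$ with $\operatorname{gap}(S)\le\eta$ is self-supporting and has $Z_S$ invertible. Such a subset of an aligned population is realizable if and only if $D(S)\le\rho$. In particular, it is realizable whenever $c\le g(0)\bar f$.*

No lower bound on the gaps is needed, and $\eta$ does not depend on the population size. This gives a zero–one law.

**Corollary 1.** *Under Assumption 2, let $S$ be a uniformly random $k$-element subset of an aligned population of size $N\ge k$. As $k\to\infty$,*
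$$\Pr(S\text{ is realizable})\longrightarrow\begin{cases}1,&c\le g(0)\bar f,\\ 0,&c>g(0)\bar f.\end{cases}$$
*The convergence is exponentially fast in $k$, uniformly in $N$.*

Thus for $c\le g(0)\bar f$ all but an exponentially small fraction of the $2^N$ subsets are realizable, whereas at most $N^2$ of them are intervals. The threshold $g(0)\bar f$ is the expected reward from an expert's item on a uniformly random topic.

### 6.4 Disjoint and Nearly Disjoint Communities

In Proposition 2 an agent may belong to many communities, and each community may receive very little effort. The next two results show that scattered communities do not depend on this. The first needs only Assumption 1.

**Proposition 5.** *For every sufficiently large odd $m$, a set of $m$ equally spaced points is self-supporting. If also $c\le g(0)\bar f$, then for every $K\ge1$ the residue classes modulo $K$ of the aligned population of size $Km$ form a Nash equilibrium. Each agent belongs to one community and plays her unique best response.*

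For $K=2$, one community consists of the odd-numbered agents and the other of the even-numbered agents. Shapes without any symmetry are possible as well.

**Proposition 6.** *Let $S\subset\mathcal R$ be a well-proportioned set of $m\ge2$ points with $D(S)<\rho$. There is an $n_0$ such that, for all integers $K,n\ge n_0$, the aligned population of size $2Kn$ has a covering Nash equilibrium with $2K$ communities and the following properties.*

*(a) For each community, $C_d$ and $C_s$ are both within Hausdorff distance $2L/K$ of the same rotated or reflected copy of $S$.*

*(b) All utilities are positive. Apart from at most $2K(m-1)$ consumers and $2K(m-1)$ producers, every agent belongs to one community and strictly prefers it to all others.*

Fixing $K$ and letting $n\to\infty$ is the regime of [1]. Each community then holds a fixed share of the population, and the number of shared agents stays bounded.

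Appendix C verifies that the following sets are well-proportioned, provided no two of their points are at distance $L$.

1. *Almost unrelated interests.* These are the $m$-point sets in Proposition 3 whose pairwise distances $t$ satisfy $f(t)\le f(0)/(6m)$ and $|f'(t)|\le\gamma/(6m)$.
2. *Irregular dense sets.* Under Assumption 2 with $f'(L)=0$, fix $\lambda<2$. These are all sufficiently dense sets whose longest gap is at most $\lambda$ times the shortest.

## 7 Conclusions

Equilibrium limits the effective number of interests in a community. For the sets in Propositions 3 and 4, in an aligned population, it imposes nothing else. The single center and the ranking by utility described in [1] are therefore not consequences of equilibrium alone. In the equilibrium of Proposition 2(b), for instance, demand peaks at every member's topic and all consumers have the same utility.

We have made no claim about stability, and a refinement such as the one in [4] might favor intervals. Our classification is also incomplete for locally concave $f$, where we treat dense sets and, for S-shaped $f$, separated sets. If $\gamma_L>\gamma$, equation (1) in Appendix C shows that no set containing two antipodal points is self-supporting, so extending Corollary 1 to that case would need a different construction. Finally, we do not know exactly which shapes occur when communities must be nearly disjoint.

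## Appendix A. Proof of Propositions 1 and 2

Note that $D(S)\le\rho$ is equivalent to $g(0)v(S)\ge c$. We first record some properties of $v(S)$.

**Lemma 1.** *We have*
$$\bar f\le v(S)\le\bar f+\tfrac12\|f'\|_\infty\operatorname{gap}(S).$$
*If $S$ is self-supporting with weights $w$, then $v(S)=\max u_w>\bar f$.*

*Proof.* The uniform measure gives the lower bound. For any probability measure $\nu$, the function $u_\nu$ has mean $\bar f$ and Lipschitz constant at most $\|f'\|_\infty$. This gives the upper bound. If $S$ is self-supporting, then
$$\min_S u_\nu\le\int u_\nu\,dw=\int u_w\,d\nu\le\max u_w,$$
with equality for $\nu=w$. Since $u_w$ is not constant, its maximum exceeds its mean. ∎

*Proof of Proposition 1.* Write $\sum_z\beta_C(\cdot|z)=B\nu$, with $B>0$ and $\nu$ a probability measure. A member $y\in C_d$ could stop reading in $C$, so
$$0\le V_C(y)\le B\,[g(0)u_\nu(y)-c].$$
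Hence $g(0)v(C_d)\ge c$. ∎

*Proof of Proposition 2.* Put $h_S=g(0)v(S)-c$. Let $\mathcal F$ be a non-empty family of self-supporting subsets of $\mathcal A$ that is invariant under the rotations of $\mathcal A$. Suppose that the numbers $h_S$, $S\in\mathcal F$, are either all positive or all zero.

The admissible weights for a given set form a convex set. By averaging over the rotations that fix $S$, we can therefore choose weights $w^S$ compatibly with rotations. Set $\mu_S=\kappa/h_S$ in the positive case and $\mu_S=\kappa$ in the zero case, where $\kappa>0$ makes $\sum_S\mu_S=N$. Rotation invariance gives $\sum_S\mu_Sw^S(y)=1$ for every $y\in\mathcal A$. The rates
$$\alpha_S(y)=E_p\mu_Sw^S(y),\qquad\beta_S(\cdot|z)=E_q\mu_Sw^S(z)\,\delta_z$$
thus exhaust all budgets and define communities $(S,S)$. By Lemma 1,
$$V_S(y)=E_q\mu_S[g(0)u_{w^S}(y)-c]\le E_q\mu_Sh_S,$$
$$W_S(z,x)=E_p\mu_S[G(x-z)u_{w^S}(x)-c]\le E_p\mu_Sh_S.$$
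Equality holds in the first line exactly when $y\in S$, and in the second exactly when $x=z\in S$. The product $\mu_Sh_S$ is non-negative and independent of $S$. Every agent therefore spends her budget on options with the highest return, and the structure is a Nash equilibrium.

For (a), take $\mathcal F$ to be the rotations of $S$. Necessity follows from Proposition 1. For (b), take all self-supporting sets with $h_S>0$. This family contains the singletons.

For (c), the minimax theorem gives a probability vector $w$ on $S$ with $u_w\le v(S)$ on $\mathcal R$. If $C=(S,S)$ occurs in an equilibrium and $c=g(0)v(S)$, then
$$0\le\sum_{y\in S}w_yV_C(y)=\sum_{z\in S}\int\big[G(x-z)u_w(x)-g(0)v(S)\big]\,\beta_C(dx|z).$$
The integrand is non-positive, and vanishes only if $x=z$ and $u_w(z)=v(S)$. Every $z\in S$ has a non-zero production measure, so $u_w=v(S)$ on $S$. ∎

## Appendix B. Proof of Proposition 3

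For (a), we use only that $f$ is continuous, non-negative, decreasing and strictly convex. Then $F$ is strictly convex on $[0,2L]$.

Let $w$ minimize $w^\top Z_Sw$ over probability vectors, and let $v>0$ be the minimum. The first-order conditions give $u_w\ge v$ on $S$, with equality on the support of $w$. Between consecutive support points, $u_w$ is strictly convex and has endpoint values $v$. Hence $u_w<v$ off the support. The support must therefore be all of $S$, and $S$ is self-supporting.

Suppose that $Z_Sa=0$ with $a\ne0$. Then $v\sum_sa_s=w^\top Z_Sa=0$. Moving from $w$ in direction $a$ until a coordinate vanishes gives a minimizer without full support, which we have just excluded. So $Z_S$ is invertible.

For (b), note that $d>b_0$. Let $h$ be the chord of $f$ over $[0,d]$, and put $\varphi=h-f$. We have $\varphi(0)=\varphi(d)=0$ and $\varphi'(0)>0$. Since $\varphi$ is convex on $[0,b_0]$ and concave on $[b_0,d]$, it is positive on $(0,d)$ and $\varphi'(d)<0$. Thus $\varphi(t)\ge\kappa t(d-t)$ for some $\kappa>0$. Define
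$$\tilde f(t)=\begin{cases}h(t)-\kappa t(d-t),&0\le t\le d,\\ f(t),&d\le t\le L.\end{cases}$$
Then $\tilde f\ge f$, with equality at $0$ and on $[d,L]$. It follows that $\tilde f'(d-)\le f'(d)\le0$, so $\tilde f$ is strictly convex and decreasing.

Apply (a) to $\tilde f$. Replacing $\tilde f$ by $f$ leaves $Z_S$ and the values of $u_w$ on $S$ unchanged, and does not increase $u_w$ elsewhere. This proves (b). The last assertion follows from Proposition 2(a). ∎

## Appendix C. Properties of Dense Sets

Let $H(x)=f''(\|x\|)$. This function is continuous on $\mathcal R$, and its integral is $2(\gamma-\gamma_L)$. For a real vector $w$ on $S$ we have, in the sense of distributions,
$$u_w''=-2\gamma\sum_sw_s\delta_s+2\gamma_L\sum_sw_s\delta_{s+L}+H*w.\tag{1}$$

Call $w$ *level* if $u_w$ is constant on $S$, $\|w\|_1=1$ and $\sum_sw_s\ge0$. A level vector always exists, because constancy imposes $|S|-1$ homogeneous linear equations on $|S|$ unknowns. The difficulty is to show that its entries are positive.

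**Lemma 2.** *Suppose that $\gamma_L<\gamma$, $|S|\ge3$ and $w$ is level. Then*
$$\|H*w\|_{L^1}\ge2(\gamma-\gamma_L).$$
*If $H*w>0$ everywhere, then $w$ is positive and $S$ is self-supporting with weights $w$.*

*Proof.* Let $\phi_s$ be the continuous function that is $1$ at $s$, is $0$ on the rest of $S$, and is linear on each gap. These functions are non-negative and sum to $1$. The measure $\phi_s''$ is supported on $S$ and has total mass zero, so $\langle u_w'',\phi_s\rangle=\langle u_w,\phi_s''\rangle=0$. By (1),
$$2(\gamma I-\gamma_LT)w=r,\qquad T_{st}=\phi_s(t+L),\qquad r_s=\int\phi_s\,(H*w).$$
The matrix $T$ is non-negative and its columns sum to $1$. Hence
$$2(\gamma-\gamma_L)\le\|r\|_1\le\|H*w\|_{L^1},\qquad w=\frac1{2\gamma}\sum_{j\ge0}(\gamma_L/\gamma)^jT^jr.$$
If $H*w>0$, then $r$ is positive, and so is $w$. Equation (1) now shows that $u_w$ is strictly convex on each gap. It is therefore smaller there than its common value on $S$. ∎

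**Lemma 3.** *Under Assumption 2, as $\operatorname{gap}(S)\to0$ we have $H*w\to(\gamma-\gamma_L)/L$, uniformly on $\mathcal R$ and over all level vectors $w$.*

*Proof.* Take any sets $S_j$ with gaps tending to zero, and level vectors $w^j$ on them. It suffices to prove convergence along a subsequence, so assume that $w^j$ converges weakly to a signed measure $\nu$. Its total variation is at most $1$ and its total mass is non-negative.

By equicontinuity, $u_{w^j}\to u_\nu$ and $H*w^j\to H*\nu$ uniformly. Since $u_{w^j}$ is constant on $S_j$, the function $u_\nu$ is constant. No Fourier coefficient of $F$ vanishes, so $\nu=\theta\,dx$ with $0\le\theta\le1/(2L)$. Thus $H*\nu=2\theta(\gamma-\gamma_L)$. The inequality in Lemma 2 forces $\theta\ge1/(2L)$, which proves the claim. ∎

### C.1 Proof of Proposition 4 and Corollary 1

By Lemmas 2 and 3, there is an $\eta>0$ such that, if $\operatorname{gap}(S)\le\eta$, every level vector is positive and $S$ is self-supporting. A non-zero vector in the kernel of $Z_S$ would be a multiple of a level vector. This is impossible, because $Z_S$ maps positive vectors to positive vectors. Proposition 2(a) and Lemma 1 give the remaining assertions of Proposition 4.

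If $c>g(0)\bar f$, Lemma 1 and Proposition 1 show that, after decreasing $\eta$, no set with gap at most $\eta$ is realizable. In both cases of the corollary it is therefore enough to bound $\Pr(\operatorname{gap}(S)>\eta)$.

Divide the circle into $J=\lceil4L/\eta\rceil$ equal half-open arcs. For $k\ge2J$, each contains at least $N/(2J)$ points of $\mathcal A$. A set that meets every arc has gap at most $\eta$, so
$$\Pr(\operatorname{gap}(S)>\eta)\le J\,(1-1/(2J))^k.\qquad∎$$

### C.2 The Examples of Section 6.4

In the first example, let $w^*=\max_iw_i$. Evaluating $u_w$ on $S$ gives
$$f(0)w^*\le v(S)\le f(0)(w_i+w^*/6),$$
so $w_i\ge5w^*/6$. Also $|\sigma_i^\pm-\gamma w_i|\le\gamma w^*/6$. All slopes therefore lie between $4\gamma w^*/6$ and $7\gamma w^*/6$.

In the second example, (1) and Lemma 3 give $u_w''=\gamma/L+o(1)$ on each gap. The absolute slopes at both ends of a gap of length $t$ are thus $(1+o(1))\gamma t/(2L)$. The ratio of any two slopes is at most $\lambda+o(1)<2$.

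## Appendix D. Proof of Proposition 5

For odd $m$, let $\Sigma(x)=\sum_{j=0}^{m-1}F(x-2Lj/m)$. This function is symmetric about both $0$ and $L/m$, and is $C^2$ between them. At $0$ one summand is at distance $0$, and at $L/m$ one summand is at distance $L$. At either point, the other summands are differentiable and their derivatives cancel by symmetry. Hence
$$\Sigma'(0+)=-\gamma,\qquad\Sigma'\big((L/m)-\big)=-\gamma_L.$$
Convergence of Riemann sums gives, uniformly on $(0,L/m)$,
$$\Sigma''(x)=\sum_jH(x-2Lj/m)=\frac mL\big(\gamma-\gamma_L+o(1)\big).$$

If $\gamma_L>0$, then $\Sigma'$ is within $o(1)$ of the linear interpolation between $-\gamma$ and $-\gamma_L$, so it is negative for large $m$. If $\gamma_L=0$, then for large $m$ it increases strictly to $0$, so it is again negative. The maximizers of $\Sigma$ are therefore exactly the $m$ given points.

Now let $c\le g(0)\bar f$, and apply the construction of Appendix A to the $K$ residue classes. They are disjoint, and $h_S>0$ by Lemma 1. The equality cases in that construction show that each agent's best response is unique. ∎

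## Appendix E. Proof of Proposition 6

We build one community from $m$ short blocks of agents and obtain the others by reflection. A fixed point makes neighboring communities equally attractive at their boundaries. We then exclude all other deviations.

By rescaling we may assume that $g(0)=E_p=E_q=1$. Write $Z=Z_S$ and $v=v(S)>c$. Put $\ell=L/K$ and $\varepsilon=\ell+1/n$. All estimates below are uniform as $\varepsilon\to0$, with constants depending only on $f$, $g$ and $S$.

Since $S$ has no antipodal pair, $\sigma_i^-+\sigma_i^+=2\gamma w_i$. Definition 3 implies that all slopes are positive. Define
$$A_i=w_1+\dots+w_i,\qquad \xi_i=A_{i-1}+\frac{\sigma_i^-}{2\gamma}=A_i-\frac{\sigma_i^+}{2\gamma},$$
with $A_0=0$. Then $A_{i-1}<\xi_i<A_i$.

### E.1 Construction of the Community Structure

Choose coordinates in which the agents are at the points $\ell\theta$ with $\theta\in\Theta=(\mathbb Z+\frac12)/n$. Let $\Gamma$ be the group of the $2K$ maps $x\mapsto\pm x+2j\ell$. It acts freely on the agents' positions, and each orbit meets $[0,\ell]$ once. Choose $t_i\in2\ell\mathbb Z$ with $\|t_i-s_i\|\le\ell$. We call $[t_i,t_i+\ell]$ *window $i$*.

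Let $\chi(a,\theta)$ be $\frac12+2n(a-\theta)$, truncated to $[0,1]$. Let $a\mapsto\hat a$ be the continuous function that equals $\theta$ on $[\theta-\frac1{4n},\theta+\frac1{4n}]$ for each $\theta\in\Theta$, and is linear between these intervals. Then $|\hat a-a|\le1/n$, $\hat0=0$, $\hat1=1$, and for $\theta\in\Theta$,
$$\chi(a,\theta)>0\ \Rightarrow\ \theta\le\hat a,\qquad\chi(a,\theta)<1\ \Rightarrow\ \theta\ge\hat a.\tag{2}$$

Set $a_0=b_0=0$ and $a_m=b_m=1$. The remaining *cuts* $(a,b)$ range over the box
$$|a_i-A_i|\le\sqrt\varepsilon,\qquad|b_i-A_i|\le\sqrt\varepsilon,\qquad1\le i<m.$$
For small $\varepsilon$, both sequences are increasing.

We define a community $C$. For $\theta\in\Theta\cap[0,1]$, the consumer at $t_i+\ell\theta$ has rate $\chi(a_i,\theta)-\chi(a_{i-1},\theta)$. The producer there has total rate $\chi(b_i,\theta)-\chi(b_{i-1},\theta)$. All other rates are zero. By (2), these two rates can be positive only if $\theta\in[\hat a_{i-1},\hat a_i]$ and $\theta\in[\hat b_{i-1},\hat b_i]$, respectively.

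The rates sum to $1$ over each orbit. The $2K$ images of $C$ under $\Gamma$ therefore exhaust all budgets. They satisfy (a), since window $i$ lies within $2\ell$ of $s_i$.

It remains to assign topics. Let
$$P(x)=\frac1n\sum_y\alpha_C(y)F(x-y),\qquad P_i(\theta)=P(t_i+\ell\theta),$$
and, for $\theta\in[0,1]$,
$$W_i(\theta)=\max_{\xi\in[0,1]}g(\ell|\theta-\xi|)\,P_i(\xi).\tag{3}$$
The producer at $t_i+\ell\theta$ uses a probability mixture of topics $t_i+\ell\xi$ for which $\xi$ attains (3). Given these mixtures, let
$$V(y)=\frac1n\sum_z\int G(x-z)F(x-y)\,\beta_C(dx|z),\qquad V_i(\theta)=V(t_i+\ell\theta).$$
The returns in $C$ are $n[V(y)-c]$ and $n[G(x-z)P(x)-c]$.

**Lemma 4.** *For small $\varepsilon$, the cuts and mixtures can be chosen so that*
$$V_i(\hat a_i)=V_{i+1}(\hat a_i),\qquad W_i(\hat b_i)=W_{i+1}(\hat b_i),\qquad1\le i<m.\tag{4}$$

*Proof.* Write $(\Delta a)_i=a_i-a_{i-1}$. The total consumer rate in window $i$ is $n(\Delta a)_i+O(1)$, and similarly for producers. Since $F$ is Lipschitz and $g(\ell)=1-O(\ell^2)$, we have for $\theta\in[0,1]$ that
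$$W_i(\theta)=(Z\Delta a)_i+O(\varepsilon),\qquad V_i(\theta)=(Z\Delta b)_i+O(\varepsilon).$$

The vector $Z\Delta A=Zw$ is constant. The successive differences of $Z\Delta a$ are therefore $M(a-A)$ for a fixed square matrix $M$. This matrix is invertible. Indeed, suppose that $Zx=t\mathbf1$ and $\sum_ix_i=0$. Then $t=w^\top Zx=v\sum_ix_i=0$, and so $x=0$.

Put $e_i^s=W_{i+1}(\hat b_i)-W_i(\hat b_i)$ and $e_i^d=V_{i+1}(\hat a_i)-V_i(\hat a_i)$. Assign to $(a,b)$ the set of points
$$(a-M^{-1}e^s,\ b-M^{-1}e^d)$$
obtained from all admissible mixtures. These points equal $(A,A)+O(\varepsilon)$, so they lie in the box. The set is non-empty and convex, because $e^s$ does not depend on the mixtures and $e^d$ is affine in them.

The correspondence has a closed graph. This is because the mixtures range over a weakly compact set, the maximizers in (3) have a closed graph, and $(e^s,e^d)$ is jointly continuous in cuts and mixtures. Kakutani's theorem gives a fixed point, at which $e^s=e^d=0$. ∎

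We fix such a choice from now on.

### E.2 Properties of $P$ and $V$

Both $P$ and $V$ converge uniformly to $u_w$. Let $u_i=u_w-w_iF(\cdot-s_i)$. This function is $C^1$ near $s_i$, and $\sigma_i^\mp=\gamma w_i\pm u_i'(s_i)$. Choose fixed disjoint closed arcs $J_i$ centered at $s_i$, containing no point of $S+L$, on which
$$|u_i'(x)|<w_i\,|f'(\|x-s_i\|)|.$$

**Lemma 5.** *For small $\varepsilon$ the following hold.*

*(i) Outside $\bigcup_iJ_i$, the functions $P$ and $V$ are at most $v-\kappa$ for a fixed $\kappa>0$. Within $J_i$, both increase to the left of window $i$ and decrease to its right.*

*(ii) If $x\in J_i$ and $P(x)\ge g(\ell)P_i(\xi_i)$, then $x=t_i+\ell(\xi_i+o(1))$. In particular, every maximizer in (3) equals $\xi_i+o(1)$.*

*(iii) There is an $\omega=o(1)$ such that $V_i'/\ell=\sigma_i^-+o(1)$ on $[-1,\xi_i-\omega]$ and $V_i'/\ell=-\sigma_i^++o(1)$ on $[\xi_i+\omega,2]$. In between, $V_i$ has Lipschitz constant $O(\ell)$.*

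*Proof.* The first claim of (i) follows from uniform convergence. On $J_i$ outside the window, both derivatives equal
$$u_i'(x)\pm w_i|f'(\|x-s_i\|)|+o(1),$$
with the plus sign on the left and the minus sign on the right. This proves (i).

For $\theta\in[0,1]\setminus\Theta$, counting the consumers on either side of $t_i+\ell\theta$ gives
$$P_i'(\theta)/\ell=\sigma_i^--2\gamma\,\big|[A_{i-1},A_i]\cap[0,\theta]\big|+o(1).$$
The main term is positive for $\theta<\xi_i$ and negative for $\theta>\xi_i$. So $(P_i-P_i(\xi_i))/\ell$ converges uniformly on $[0,1]$ to a continuous function whose only maximizer is $\xi_i$. Together with (i) and $g(\ell)=1-O(\ell^2)$, this proves the first claim of (ii). The second follows because a maximizer $\xi$ in (3) satisfies $P_i(\xi)\ge W_i(\theta)\ge g(\ell)P_i(\xi_i)$.

By (ii), all content in window $i$ is at coordinate $\xi_i+o(1)$. Its total weight in $V$ is $w_i+o(1)$. The other windows contribute $u_i'(s_i)+o(1)$ to $V_i'/\ell$. This gives (iii). ∎

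### E.3 Optimal Community Selection for Producers

By symmetry it suffices to consider the producer at $\ell\theta$, with $0<\theta<1$. By writing on topic $x$ in community $\tau^{-1}C$, where $\tau\in\Gamma$, she obtains the return $n[G(x-\ell\theta)P(\tau x)-c]$.

Consider any option with
$$G(x-\ell\theta)P(\tau x)\ge\max_jW_j(\theta).$$
By Lemma 5(i), $P$ attains its maximum in a window, so the right side is at least $g(\ell)\max P$. Lemma 5(i) and (ii) then give $\tau x=t_j+\ell\xi$ for some $j$ and some $\xi\in(0,1)$.

The unique point of the orbit of $x$ nearest to $\ell\theta$ is $\ell\xi$. Hence $G(x-\ell\theta)P(\tau x)\le W_j(\theta)$, and the inequality is strict unless $\tau$ is the translation by $t_j$. The producer's best communities are thus exactly the communities $C-t_j$ for which $W_j(\theta)$ is largest.

We claim that $W_{i+1}/W_i$ is strictly increasing on $[0,1]$. Take $\theta<\theta'$, a maximizer $\xi$ for $W_i(\theta')$, and a maximizer $\xi'$ for $W_{i+1}(\theta)$. Lemma 5(ii) gives $\xi<\xi'$. Since $\log G$ is strictly concave on $[-\ell,\ell]$,
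$$\begin{aligned}
W_i(\theta)W_{i+1}(\theta')&\ge G(\ell(\theta-\xi))\,G(\ell(\theta'-\xi'))\,P_i(\xi)P_{i+1}(\xi')\\
&>G(\ell(\theta'-\xi))\,G(\ell(\theta-\xi'))\,P_i(\xi)P_{i+1}(\xi')\\
&=W_i(\theta')W_{i+1}(\theta).
\end{aligned}$$
This proves the claim.

By (4), the ratio equals $1$ at $\hat b_i$. Thus $W_i(\theta)$ is the largest of the $W_j(\theta)$ for $\theta\in[\hat b_{i-1},\hat b_i]$, and is uniquely so in the interior. Also $W_i(\theta)=v+o(1)>c$. Every producer therefore plays a best response and has positive utility.

### E.4 Optimal Community Selection for Consumers

The consumer at $\ell\theta$ compares the values of $V$ on her orbit. By (4), there is a continuous function $\psi$ on $[0,1]$ that is linear on each $[\hat a_{j-1},\hat a_j]$ and agrees with $V_j$ at both endpoints. Extend $\psi$ to an even function of period $2$.

By Lemma 5(iii), the slope of the $j$-th piece, divided by $\ell$, is
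$$\frac{(\sigma_j^-)^2-(\sigma_j^+)^2}{2\gamma w_j}+o(1)=\sigma_j^--\sigma_j^++o(1).$$
By Definition 3, $|\sigma_j^--\sigma_j^+|$ is strictly smaller than every one of the $2m$ slopes. There is therefore a fixed $\kappa'>0$ such that, for every $j$, the function $V_j-\psi$ has slope at least $\kappa'\ell$ on $[-1,\xi_j-\omega]$ and at most $-\kappa'\ell$ on $[\xi_j+\omega,2]$.

Between these two intervals $V_j-\psi$ varies by $o(\ell)$. It vanishes at $\hat a_{j-1}$ and $\hat a_j$, which lie on opposite sides of $\xi_j$ at distances bounded away from zero. Hence
$$V_j>\psi\ \text{ on }(\hat a_{j-1},\hat a_j),\qquad V_j\le\psi\ \text{ on the rest of }[-1,2].\tag{5}$$

Let $\theta\in[\hat a_{i-1},\hat a_i]$. By Lemma 5(i), the maximum of $V$ on the orbit of $\ell\theta$ can only occur at a point $t_j+\ell\theta'$ with $\theta'\in\{-\theta,\theta,2-\theta\}$. For $(j,\theta')\ne(i,\theta)$, (5) gives
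$$V_j(\theta')\le\psi(\theta')=\psi(\theta)\le V_i(\theta).$$
The last inequality is strict when $\theta\in(\hat a_{i-1},\hat a_i)$. Since $V_i(\theta)=v+o(1)>c$, every consumer plays a best response and has positive utility.

The structure is therefore a Nash equilibrium. An agent belongs to one community and strictly prefers it unless her coordinate is one of $\hat a_1,\dots,\hat a_{m-1}$ (for consumers) or $\hat b_1,\dots,\hat b_{m-1}$ (for producers). Each orbit has $2K$ points, which gives (b). ∎
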